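# Controlling the distance to a Kemeny consensus beyond the angle bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Korba and Sibony proved that a ranking of $n$ alternatives lies within Kendall's tau distance $\binom n2\sin^2\theta$ of every Kemeny consensus, where $\theta\le\pi/2$ is the angle between its embedding and the mean embedding of the data. We give a polynomial-time bound that also holds for every dataset and every ranking, and is never larger. Its analysis rests on a multiscale inequality for the chords between embedded permutations. We measure the gain in two models built around a central ranking: a uniformly random direction at a fixed angle in $(0,\pi/2)$, and one independent comparison per pair with a fixed error probability in $(0,1/2)$. In both, with high probability, the angle bound is of order $n^2$ at every ranking. At the central ranking the new bound is of order $n$, as is the true distance. At all rankings simultaneously it is at most 12 times the true distance plus $O(n)$.

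## 1. Introduction

How much can be certified about a Kemeny consensus in polynomial time? Finding one is NP-hard (Bartholdi et al., 1989), even for three voters (Peters, 2026; Madarasi, 2026), and recognizing one is coNP-complete (Fitzsimmons & Hemaspaandra, 2021). Its cost can be approximated arbitrarily well (Kenyon-Mathieu & Schudy, 2007), but a ranking of nearly optimal cost may be far from every consensus.

Jiao, Korba and Sibony (2016) bounded the distance itself. They used the fact that all embedded permutations lie on one sphere, and they asked whether the way these points spread on the sphere yields a finer condition. They also asked how the bound depends on $n$. We consider the following form of their questions: *is there a tractable bound, valid without any assumption, that has the order of the true distance on typical inputs?*

We construct such a bound by replacing the sphere with a semidefinite relaxation of the symmetric group. Theorem 1 shows that it is never worse than the angle bound, and controls it through a norm that can be far smaller than the Euclidean one. Theorems 2 and 3 show that, in two random models with a fixed noise level, it gains a factor of order $n$ and has the optimal order.

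Maximizing a distance over a relaxed sublevel set is an idea that Meilă (2018) used for clustering. The relaxation comes from the quadratic assignment problem (Zhao et al., 1998; Povh & Rendl, 2009). Our contribution is its analysis, in particular Proposition 3.

Section 2 states the problem and reviews earlier work. Section 3 introduces the geometric objects. The main result is stated in Section 4 and proved in Section 5. Section 6 studies its tightness and applicability.

## 2. Bounding the distance to a Kemeny consensus

Let $n\ge3$, $[n]=\{1,\dots,n\}$ and $m=\binom n2$. A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to alternative $i$, and Kendall's tau distance $d$ counts the pairs on which two rankings disagree. Logarithms are natural unless a base is shown, $x_+=\max(x,0)$, and $C$ denotes an absolute constant that may change between occurrences.

The Kemeny embedding is $\phi(\sigma)=(\operatorname{sign}(\sigma(j)-\sigma(i)))_{i<j}\in\mathbb R^m$. A dataset $(\sigma_1,\dots,\sigma_N)$ has mean embedding $w=\frac1N\sum_k\phi(\sigma_k)$. Since $2d(\tau,\tau')=m-\langle\phi(\tau),\phi(\tau')\rangle$, its Kemeny consensuses are the maximizers of $\langle w,\phi(\tau)\rangle$.

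We use this last property to define the set $\mathcal K(w)$ of consensuses of an arbitrary $w\in\mathbb R^m$, which also covers pairwise comparison data. Every rational $w$ is a positive multiple of the mean embedding of a dataset of full rankings. Indeed, the rankings $i\succ j\succ r_1\succ\dots\succ r_{n-2}$ and $r_{n-2}\succ\dots\succ r_1\succ i\succ j$ cancel on every pair except $\{i,j\}$ (McGarvey, 1953).

**The Problem.** *Given $w$ and $\sigma$, compute in polynomial time a small upper bound on*
$$\Delta(\sigma)=\max_{\sigma^*\in\mathcal K(w)}d(\sigma,\sigma^*).$$

Let $\theta$ be the angle between $\phi(\sigma)$ and $w$. Put $k_{\rm ang}(\sigma)=m\sin^2\theta$ if $\langle w,\phi(\sigma)\rangle>0$, and $k_{\rm ang}(\sigma)=m$ otherwise. The results closest to ours fall into three groups.

- **Bounds from a global statistic.** Theorem 1 of Jiao et al. (2016) states that $\Delta(\sigma)\le k_{\rm ang}(\sigma)$. The triangle inequality gives $\Delta(\sigma)\le\frac2N\sum_kd(\sigma,\sigma_k)$, from which Karpinski & Schudy (2010) derive a window for the rank of each alternative.
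- **Rules that fix some pairs.** Phung & Hamel (2026) give sufficient conditions for a pair to have the same order in all consensuses, and instance-specific bounds on the excess cost of a ranking.
- **Guarantees under a model.** For noisy comparisons with a fixed error probability, Braverman & Mossel (2008) show that the consensus is within $O(n)$ of the hidden ranking and compute it, both with high probability. Mao et al. (2018) determine the minimax rate, and Makarychev et al. (2013) treat semi-random models. These guarantees assume the model, whereas a solution to our problem must be correct on every input.

**Convention.** When a ranking $\sigma$ is under discussion, we rename the alternatives so that $\sigma$ is the identity. This transforms $w$ by a signed permutation of coordinates into a vector $a=w^\sigma$, whose entries we call the *signed margins*. It transforms $\phi(\sigma)$ into the all-ones vector $\mathbf 1$. For a ranking $\tau$, let $F^\tau_{ij}=\mathbb I\{\tau(i)>\tau(j)\}$ for $i<j$. Then
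$$d(\sigma,\tau)=\langle\mathbf 1,F^\tau\rangle,\qquad \langle w,\phi(\sigma)-\phi(\tau)\rangle=2\langle a,F^\tau\rangle. \tag{1}$$

On the dataset $(\sigma,\tau)$ one has $k_{\rm ang}(\sigma)=d(\sigma,\tau)=\Delta(\sigma)$, so an improvement must use more than the angle. In fact even the full list of margins has a limitation. Call a bound *entrywise* if it is valid for all $w$ and depends only on the multiset of signed margins. The angle bound is entrywise.

**Proposition 1.** *An entrywise bound is at least the number $q$ of negative signed margins.*

*Proof.* Choose a permutation $\tau$ with exactly $q$ inversions, and rearrange the margins so that the negative ones lie on these inversions. The bound does not change, and $\tau$ is now a consensus at distance $q$. ∎

## 3. Geometric framework

### 3.1. A relaxation of the symmetric group

**Definition 1.** A *pseudo-ranking* is a family of vectors $(\mathbf b_{ip})_{i,p\in[n]}$ in a Euclidean space, together with a unit vector $\mathbf b_0$, such that

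- $\sum_p\mathbf b_{ip}=\mathbf b_0$ for all $i$, and $\sum_i\mathbf b_{ip}=\mathbf b_0$ for all $p$;
- $\langle\mathbf b_{ip},\mathbf b_{jq}\rangle\ge0$ always, and $\langle\mathbf b_{ip},\mathbf b_{jq}\rangle=0$ when exactly one of $i=j$ and $p=q$ holds.

A ranking $\tau$ gives the pseudo-ranking $\mathbf b_{ip}=\mathbb I\{\tau(i)=p\}\mathbf b_0$.

In any pseudo-ranking, $P_{ij}(p,q)=\langle\mathbf b_{ip},\mathbf b_{jq}\rangle$ is a probability distribution on pairs of ranks. Its marginals are $P_i(p)=\|\mathbf b_{ip}\|^2$ and $P_j(q)$. We write $\tilde{\mathbb E}h(\tau(i),\tau(j))$ for the expectation of $h$ under $P_{ij}$, and apply $\tilde{\mathbb E}$ to sums term by term. Put
$$F_{ij}=\tilde{\mathbb E}\,\mathbb I\{\tau(i)>\tau(j)\}\in[0,1],\qquad |F|=\sum_{i<j}F_{ij}.$$
Let $\mathcal F$ be the set of vectors $F$ obtained in this way. It is compact and contains every $F^\tau$.

**Definition 2.** Let $\alpha$ be the smallest nonzero $|w_{ij}|$, with $\alpha=1$ if $w=0$, and let $M=4n/\alpha$. Define
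$$\kappa(\sigma)=\max_{F\in\mathcal F}\Big(|F|-M\langle a,F\rangle_+\Big). \tag{2}$$

Thus $\kappa(\sigma)$ maximizes the distance to $\sigma$ over pseudo-rankings, with a penalty on those that score worse than $\sigma$. Using a penalty in place of a constraint makes the complexity analysis immediate. The value is unchanged when $w$ is multiplied by a positive number.

### 3.2. A multiscale norm

We partition the pairs $i<j$ into blocks whose size is comparable to their distance from the diagonal, as in the fast multipole method (Greengard & Rokhlin, 1987). For integers $s,p\ge0$, let $I_{s,p}=\{p2^s+1,\dots,(p+1)2^s\}\cap[n]$. The *separated blocks of level $s$* are the nonempty sets
$$I_{s,p}\times I_{s,q}\qquad\text{with }q\ge p+2\text{ and }\lfloor q/2\rfloor=\lfloor p/2\rfloor+1 .$$
Each pair $(i,i+1)$ forms an additional block of level 0.

A pair with $j\ge i+2$ lies in exactly one separated block. Its level is the last one at which the intervals containing $i$ and $j$ are neither equal nor adjacent. Write $\ell=2^s$. Since $q-p\in\{2,3\}$, we have the following facts.

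- In a separated block $I\times J$, every pair has $j-i>\ell$, and $I\cup J$ lies within $4\ell$ consecutive integers.
- Each alternative occurs in at most four separated blocks of each level.
- The blocks of level $s$ contain at most $3n\ell$ pairs in total.

For $Z\in\mathbb R^m$, let $Z_B$ be the matrix of its entries in a block $B$. Let $\|Z_B\|_{\rm op}$ be its largest singular value and $\|Z_B\|_\infty$ its largest absolute entry. Let $\rho(Z_B)$ be the largest absolute value of a sum of consecutive entries in one row or one column.

**Definition 3.** For a block $B$ of level $s$, put
$$\nu_B(Z)=\max\left\{\frac{\|Z_B\|_{\rm op}}{\sqrt\ell},\ \frac{\rho(Z_B)}{(s+1)\sqrt\ell},\ \frac{\|Z_B\|_\infty}{s+1}\right\},\qquad \nu(Z)=\max_B\nu_B(Z).$$

The function $\nu$ is a norm. It is scaled so that a block of independent random signs typically has $\nu_B$ of order one, although the Euclidean norm of such a block is $\ell$.

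## 4. Main result

For $t\ge0$ and $Z\in\mathbb R^m$, define
$$H(t,Z)=\sum_{i<j}(1-ta_{ij}-Z_{ij})_+ .$$

**Theorem 1.** *Let $w\in\mathbb R^m$ and $\sigma\in\mathfrak S_n$.*

*(i) One has*
$$\Delta(\sigma)\ \le\ \kappa(\sigma)\ \le\ \min_{t\ge0}H(t,0)\ \le\ k_{\rm ang}(\sigma).$$
*The last inequality is strict if $\langle w,\phi(\sigma)\rangle>0$ and the signed margins take two different nonzero values.*

*(ii) For every $t\ge0$ and every $Z\in\mathbb R^m$,*
$$\kappa(\sigma)\ \le\ 2H(t,Z)+C\,n\,\nu(Z)^2\log^3\big(2+\nu(Z)\big).$$

The proof is given in Section 5. To see what (ii) adds, suppose that $0<\theta<\pi/2$. Write $a=\bar a(\mathbf 1+u\tan\theta)$, where $\bar a>0$, $u\perp\mathbf 1$ and $\|u\|^2=m$. The choice $t=1/\bar a$ and $Z=-u\tan\theta$ makes $H$ vanish, so
$$\Delta(\sigma)\le C\,n\,\nu(u)^2\tan^2\theta\,\log^3\big(2+\nu(u)\tan\theta\big).$$
The number of pairs has been replaced by the number of alternatives, at a price $\nu(u)^2$ that measures how structured the residual $u$ is. Other choices of $Z$ move the structured part of the residual into $H$. The program (2) does at least as well as all these choices, without having to find one.

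**Method 1.**

1. Compute the signed margins and $\min_tH(t,0)$.
2. For a sharper bound, compute an upper approximation of $\kappa(\sigma)$ and keep the smaller value.
3. Round down. The result bounds the distance from $\sigma$ to every consensus.

**Proposition 2 (Complexity).** *On a dataset, Step 1 takes $O(Nn^2+n^2\log n)$ operations. For rational $w$, the value $\kappa(\sigma)$ can be computed within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The function $H(\cdot,0)$ is piecewise linear, with breakpoints $1/a_{ij}$ for $a_{ij}>0$. It is minimized by sorting and scanning them.

Problem (2) maximizes a concave piecewise linear function of the Gram matrix $Y$ of the $\mathbf b_{ip}$. Let $U$ be the space of $n\times n$ arrays whose row and column sums are all equal. The equality constraints say that $Y$ vanishes on $U^\perp$, has the prescribed zeros, and has entries summing to $n^2$. The remaining constraints say that $Y$ is positive semidefinite and entrywise nonnegative.

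Let $\bar Y$ be the average Gram matrix of the $n!$ rankings. Its eigenvalues on $U$ are $1$ and $1/(n-1)$, and its entries outside the prescribed zeros are at least $1/(n(n-1))$. So, within the affine space defined by the equalities, the feasible set contains the ball of radius $n^{-2}$ around $\bar Y$. Feasible matrices have entries in $[0,1]$. The ellipsoid method therefore returns a feasible $\varepsilon$-optimal point in polynomial time (Grötschel et al., 1988). ∎

**Example 1.** If all signed margins are positive, Step 1 returns 0. For instance, take $n$ copies of the identity and the $n$ cyclic shifts of the reversed ranking. Then $a_{ij}=(j-i)/n$, and the angle bound at the identity is $(n-1)(n-2)/6$. Step 1 also dominates the triangle inequality bound of Section 2, which equals $H(1,0)$.

## 5. Chords of the embedding and proof of Theorem 1

The vector $F^\tau$ is half the chord from $\phi(\tau)$ to $\phi(\sigma)$. If one only knows its length, the available estimate is $|\langle Z,F^\tau\rangle|\le\|Z\|\sqrt{d(\sigma,\tau)}$. We show that chords point in rather special directions, and that this remains true for pseudo-rankings.

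**Proposition 3.** *For every $Z\in\mathbb R^m$ and every $F\in\mathcal F$,*
$$|\langle Z,F\rangle|\le C\,\nu(Z)\sqrt{n|F|}\,\log^{3/2}\big(2+|F|/n\big).$$

Two observations drive the proof. First, inverting a distant pair requires one of its members to move far, and few alternatives can do so. Second, the inversions with an alternative that has moved are nearly determined by the original ranks of the others, except for those that have themselves moved substantially.

Fix a pseudo-ranking. Write $\delta_i=|\tau(i)-i|$. For $V\subset[n]$, put
$$L_V(x)=\sum_{i\in V}\tilde{\mathbb E}\,\mathbb I\{\delta_i>x\},\qquad L=L_{[n]}.$$

### 5.1. Two properties of pseudo-rankings

**Lemma 1.** *(a) Let $X$ be a matrix indexed by $I\times J\subset[n]^2$. Let $f_i$ be a real function of $\tau(i)$ and $g_j$ a real function of $\tau(j)$. Then*
$$\Big|\tilde{\mathbb E}\sum_{i,j}X_{ij}f_ig_j\Big|\le\|X\|_{\rm op}\Big(\tilde{\mathbb E}\sum_{i\in I}f_i^2\Big)^{1/2}\Big(\tilde{\mathbb E}\sum_{j\in J}g_j^2\Big)^{1/2}.$$

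*(b) One has $\sum_i\tilde{\mathbb E}\delta_i\le2|F|$. Hence $L(x)\le\min(n,2|F|/x)$ for $x>0$.*

*Proof.* (a) Put $\mathbf f_i=\sum_pf_i(p)\mathbf b_{ip}$ and $\mathbf g_j=\sum_qg_j(q)\mathbf b_{jq}$. Then $\tilde{\mathbb E}f_ig_j=\langle\mathbf f_i,\mathbf g_j\rangle$, $\tilde{\mathbb E}f_i^2=\|\mathbf f_i\|^2$ and $\tilde{\mathbb E}g_j^2=\|\mathbf g_j\|^2$. Apply the operator norm bound in each coordinate of these vectors, and then the Cauchy–Schwarz inequality.

(b) Definition 1 gives
$$\sum_{j\ne i}\sum_{q<p}P_{ij}(p,q)=(p-1)P_i(p),\qquad \sum_{j<i}\sum_qP_{ij}(p,q)=(i-1)P_i(p).$$
Subtracting, and using $P_{ij}(p,p)=0$ for $j\neq i$, we get
$$(p-i)P_i(p)=\sum_{j>i}\sum_{q<p}P_{ij}(p,q)-\sum_{j<i}\sum_{q>p}P_{ij}(p,q).$$
Taking absolute values and summing over $p$ gives $\tilde{\mathbb E}\delta_i\le\sum_{j>i}F_{ij}+\sum_{j<i}F_{ji}$. Now sum over $i$. The bound on $L$ is Markov's inequality. ∎

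For a true ranking, (b) is half of the inequality of Diaconis & Graham (1977):
$$d(\sigma,\tau)\le\sum_i|\sigma(i)-\tau(i)|\le2d(\sigma,\tau). \tag{3}$$

### 5.2. Staircase patterns

The next lemma is the classical Rademacher–Menshov splitting. See Kwapień & Pełczyński (1970) for the associated logarithmic bound on triangular truncation.

**Lemma 2.** *In Lemma 1(a), suppose that $f_i$ and $g_j$ take values in $\{0,1\}$. Let $x_i$ be a function of $\tau(i)$ and $y_j$ a function of $\tau(j)$, all taking values in one set $W$ of at most $2^r$ integers. Then*
$$\Big|\tilde{\mathbb E}\sum_{i,j}X_{ij}f_ig_j\,\mathbb I\{x_i>y_j\}\Big|\le r\|X\|_{\rm op}\Big(\tilde{\mathbb E}\sum_if_i\Big)^{1/2}\Big(\tilde{\mathbb E}\sum_jg_j\Big)^{1/2}.$$

*Proof.* Encode the elements of $W$ by binary words of length $r$, in lexicographic order. Then
$$\mathbb I\{x>y\}=\sum_{k=0}^{r-1}\ \sum_{z\in\{0,1\}^k}\mathbb I\{x\text{ begins with }z1\}\,\mathbb I\{y\text{ begins with }z0\}.$$
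Apply Lemma 1(a) to each term. For fixed $k$, the events concerning $x$ are disjoint, and so are those concerning $y$. Cauchy–Schwarz over $z$ thus bounds the contribution of each $k$ by $1/r$ of the right-hand side. ∎

### 5.3. Inversions in one block

**Lemma 3.** *Let $B=I\times J$ be a separated block of level $s$ with $\nu_B(Z)\le1$. Put $\ell=2^s$, $\lambda=s+1$ and $V=I\cup J$. Then*
$$\Big|\sum_{(i,j)\in B}Z_{ij}F_{ij}\Big|\le19\lambda\sqrt{\ell\,L_V(\ell/2)\,L_V(\sqrt\ell/2)}+5\lambda\ell\,L_V(\ell^3).$$

*Proof.* We first localize Lemma 2. Suppose that $x_i$ is either $\tau(i)$ or the constant $i$, and that $y_j$ is either $\tau(j)$ or the constant $j$. Let $W$ be the smallest integer interval containing $V$, extended by $\ell^3$ on each side. Then $|W|\le4\ell+2\ell^3\le2^{3\lambda}$.

Replace $x_i$ and $y_j$ by their nearest points in $W$. This can change $\mathbb I\{x_i>y_j\}$ only if $\delta_i>\ell^3$ or $\delta_j>\ell^3$. Each alternative occurs in at most $\ell$ pairs of $B$, and $|Z_{ij}|\le\lambda$. Lemma 2 therefore gives, for $\{0,1\}$-valued $f_i$ and $g_j$,
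$$\Big|\tilde{\mathbb E}\sum_BZ_{ij}f_ig_j\mathbb I\{x_i>y_j\}\Big|\le3\lambda\Big(\ell\ \tilde{\mathbb E}\sum_If_i\ \ \tilde{\mathbb E}\sum_Jg_j\Big)^{1/2}+\lambda\ell L_V(\ell^3). \tag{4}$$

Now put
$$\eta_v=\mathbb I\{\delta_v>\ell/2\},\qquad\eta'_v=\mathbb I\{\delta_v>\sqrt\ell/2\},\qquad\chi_{ij}=\mathbb I\{\tau(i)>\tau(j)\},$$
and let $S=L_V(\ell/2)$ and $S'=L_V(\sqrt\ell/2)$, so that $S\le S'$. Since $j-i>\ell$ on $B$, an inversion forces $\delta_i+\delta_j>\ell$. Hence
$$\chi_{ij}=\eta_i\chi_{ij}+\eta_j\chi_{ij}-\eta_i\eta_j\chi_{ij}. \tag{5}$$
With $\chi'_{ij}=\mathbb I\{\tau(i)>j\}$, the first term splits as
$$\eta_i\chi_{ij}=\eta_i\chi'_{ij}+\eta_i(1-\eta'_j)(\chi_{ij}-\chi'_{ij})+\eta_i\eta'_j\chi_{ij}-\eta_i\eta'_j\chi'_{ij}.$$
We multiply by $Z_{ij}$, sum over $B$, apply $\tilde{\mathbb E}$, and bound the four contributions in absolute value.

- For each value of $\tau(i)$, the sum $\sum_{j\in J}Z_{ij}\chi'_{ij}$ consists of consecutive entries of one row. The first contribution is at most $\lambda\sqrt\ell\,S$.
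- Let $h=\lfloor\sqrt\ell/2\rfloor$. If $\delta_j\le h$ and $\chi_{ij}\neq\chi'_{ij}$, then $\tau(i)-h\le j<\tau(i)+h$. So the second term is bounded in absolute value by $\eta_i\mathbb I\{\tau(i)-h\le j<\tau(i)+h\}$. This depends only on $\tau(i)$, and its sum over $j$ is at most $\sqrt\ell\,\eta_i$. The second contribution is at most $\lambda\sqrt\ell\,S$.
- By (4), each of the last two contributions is at most $3\lambda\sqrt{\ell SS'}+\lambda\ell L_V(\ell^3)$.

The term $\eta_j\chi_{ij}$ of (5) is treated in the same way, using columns and $\mathbb I\{i>\tau(j)\}$. The term $\eta_i\eta_j\chi_{ij}$ is bounded directly by (4). Altogether there are four contributions of the first two kinds and five of the last kind. The claim follows because $S\le\sqrt{SS'}$. ∎

### 5.4. Summing over the scales

*Proof of Proposition 3.* By homogeneity, assume $\nu(Z)=1$. Put $D=|F|$ and $y=D/n$. The pairs $(i,i+1)$ contribute at most $\min(n,D)\le\sqrt{nD}$.

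Each alternative occurs in at most four separated blocks per level. By Lemma 3 and Cauchy–Schwarz within each level, the separated blocks contribute at most
$$76\sum_{s\ge0}(s+1)\sqrt{2^sL(2^{s-1})\,L(2^{s/2-1})}\ +\ 20\sum_{s\ge0}(s+1)2^sL(2^{3s}). \tag{6}$$
Lemma 1(b) gives $L(2^{3s})\le\sqrt{2nD}\,2^{-3s/2}$, so the second sum is at most $C\sqrt{nD}$.

For the first sum, the same lemma gives
$$\sum_s2^sL(2^{s-1})=\sum_i\tilde{\mathbb E}\sum_{s:\,2^s<2\delta_i}2^s\le4\sum_i\tilde{\mathbb E}\delta_i\le8D$$
and
$$\sum_s(s+1)^2L(2^{s/2-1})\le n\sum_s(s+1)^2\min\big(1,4y2^{-s/2}\big)\le Cn\log^3(2+y).$$
The last step follows by splitting the series at $s=\lceil2\log_2(4+4y)\rceil$. Cauchy–Schwarz over $s$ now bounds the first sum in (6) by $C\sqrt{nD}\log^{3/2}(2+y)$. ∎

### 5.5. Proof of Theorem 1

For $0\le t\le M$ we have $t\langle a,F\rangle\le M\langle a,F\rangle_+$, and therefore
$$\kappa(\sigma)\le\max_{F\in\mathcal F}\langle\mathbf 1-ta,F\rangle. \tag{7}$$

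(i) By (1), a consensus $\sigma^*$ satisfies $\langle a,F^{\sigma^*}\rangle\le0$. Substituting $F^{\sigma^*}$ in (2) gives $d(\sigma,\sigma^*)\le\kappa(\sigma)$.

The function $H(\cdot,0)$ is nondecreasing for $t\ge1/\alpha$, so its minimum is attained in $[0,M]$. As $0\le F_{ij}\le1$, inequality (7) gives $\kappa(\sigma)\le\min_tH(t,0)$.

We have $H(0,0)=m$, which settles the last inequality when $\langle a,\mathbf 1\rangle\le0$. Otherwise, use $(1-x)_+\le(1-x/2)^2$, where equality holds only for $x\in\{0,2\}$. For $t=2\langle a,\mathbf 1\rangle/\|a\|^2$ this gives
$$H(t,0)\le\|\mathbf 1-ta/2\|^2=m-\frac{\langle a,\mathbf 1\rangle^2}{\|a\|^2}=m\sin^2\theta.$$
The inequality is strict unless every signed margin is $0$ or $2/t$.

(ii) Write $\nu=\nu(Z)$. If $\nu>\sqrt n$, the claim follows from $\kappa(\sigma)\le m$. Otherwise every entry of $Z$ is at most $\nu\sqrt n\le n$ in absolute value. Then $H(\cdot,Z)$ is nondecreasing for $t\ge(n+1)/\alpha$, so we may assume $t\le M/2$. Applying (7) with $2t$ gives
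$$\kappa(\sigma)\le\max_F\big(2\langle\mathbf 1-ta,F\rangle-|F|\big)\le2H(t,Z)+\max_F\big(2\langle Z,F\rangle-|F|\big).$$
By Proposition 3, with $y=|F|/n$, the last expression in parentheses is at most
$$n\big(C\nu\sqrt y\,\log^{3/2}(2+y)-y\big).$$
If this is positive, then $y\le C\nu^2\log^3(2+y)\le C\nu^2(1+\sqrt y)$. Hence $y\le C(1+\nu)^4$ and $\log(2+y)\le C\log(2+\nu)$. The inequality $A\sqrt y-y\le A^2/4$ now bounds the expression by $Cn\nu^2\log^3(2+\nu)$. ∎

## 6. Tightness and applicability

### 6.1. The effect of noise

Call a centered random vector $\xi\in\mathbb R^m$ *$K$-concentrated* if, for every convex 1-Lipschitz function $f$ and every $u\ge0$,
$$\mathbb P\big(f(\xi)\ge\mathbb Ef(\xi)+Ku\big)\le2e^{-u^2}.$$
We use two standard examples.

- A centered vector with independent coordinates, each in an interval of length 2, is $\sqrt8$-concentrated (Boucheron et al., 2013, Theorem 6.10).
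- A uniform point on the sphere of radius $\sqrt m$ in a linear hyperplane is $K$-concentrated for an absolute constant $K$ (Vershynin, 2018, Theorem 5.1.4).

**Theorem 2.** *Let $w=\mu+\xi$, where $\xi$ is $K$-concentrated and $\mu$ is deterministic. Suppose that $\phi(\pi)_{ij}\mu_{ij}\ge\gamma>0$ for some ranking $\pi$ and all $i<j$. Put $T=K/\gamma$, and let $\mathcal E(\sigma)$ be the sum of $|\mu_{ij}|/\gamma$ over the pairs on which $\sigma$ and $\pi$ disagree. With probability at least $1-2e^{-n}$, all $\sigma\in\mathfrak S_n$ satisfy*
$$\kappa(\sigma)\le12\,\mathcal E(\sigma)+CnT^2\log^3(2+T).$$

**Lemma 4.** *If $\xi$ is 1-concentrated, its Euclidean distance to the convex set $\mathcal Z=\{Z:\nu(Z)\le8\}$ has expectation at most $C\sqrt n$.*

*Proof.* Every unit vector $x$ satisfies $\mathbb P(|\langle\xi,x\rangle|\ge u)\le4e^{-u^2}$. In particular, $\mathbb E\xi_{ij}^4\le C$.

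Consider a block of level $s$. The unit spheres of its row and column spaces have $1/4$-nets of size at most $9^\ell$. The operator norm is at most twice the maximum of the bilinear form on these nets (Vershynin, 2018, Section 4.4). The block has at most $2\ell^3$ row or column segments and at most $\ell^2$ entries. A union bound gives
$$\mathbb P(\nu_B(\xi)>8)\le4\cdot81^\ell e^{-16\ell}+12\,\ell^3e^{-64(s+1)^2}\le C\ell^{-4}.$$
Let $Z\in\mathcal Z$ be obtained from $\xi$ by setting to zero every block with $\nu_B(\xi)>8$. By Cauchy–Schwarz, an entry of level $s$ contributes at most $C\ell^{-2}$ to $\mathbb E\|\xi-Z\|^2$. Hence
$$\mathbb E\|\xi-Z\|^2\le C\sum_s3n2^s\,2^{-2s}\le Cn.\qquad∎$$

*Proof of Theorem 2.* Rescale so that $K=1$ and $\gamma=1/T$. Put
$$u_\sigma^2=d(\sigma,\pi)/T^2+n\log(1+T^2)+n.$$
For $0<z<1$, the generating function of inversions satisfies
$$\sum_\sigma z^{d(\sigma,\pi)}=\prod_{k=1}^n\frac{1-z^k}{1-z}\le(1-z)^{-n}.$$
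With $z=e^{-1/T^2}$ we have $(1-z)^{-1}\le1+T^2$, so $\sum_\sigma e^{-u_\sigma^2}\le e^{-n}$.

Each $\xi^\sigma$ is 1-concentrated, and the distance to $\mathcal Z$ is convex and 1-Lipschitz. By Lemma 4 and a union bound, with probability at least $1-2e^{-n}$ every $\sigma$ admits a decomposition
$$\xi^\sigma=Z_0+\zeta,\qquad\nu(Z_0)\le8,\qquad\|\zeta\|\le C\sqrt n+u_\sigma.$$

Take $t=2T$ and $Z=-tZ_0$, so that $\nu(Z)\le16T$. Since $(x-1)_+\le x^2/4$,
$$(1-ta_{ij}-Z_{ij})_+=(1-t\mu^\sigma_{ij}-t\zeta_{ij})_+\le(2-t\mu^\sigma_{ij})_++T^2\zeta_{ij}^2.$$
The first term on the right vanishes where $\sigma$ and $\pi$ agree. Elsewhere it is at most $4|\mu^\sigma_{ij}|/\gamma$. As $d(\sigma,\pi)\le\mathcal E(\sigma)$, we obtain
$$H(t,Z)\le4\mathcal E(\sigma)+T^2(Cn+2u_\sigma^2)\le6\mathcal E(\sigma)+CnT^2\log(2+T).$$
Theorem 1(ii) concludes the proof. ∎

### 6.2. Tightness of the new bound

Fix a central ranking $\pi$ and consider two models.

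- **(U) Uniform direction.** For $\theta\in(0,\pi/2)$, put $T=\tan\theta$ and $w=\phi(\pi)+T\xi$, where $\xi$ is uniform on the sphere of radius $\sqrt m$ in $\phi(\pi)^\perp$. The direction of $w$ is uniform among those at angle $\theta$ from $\phi(\pi)$.
- **(C) Noisy comparisons.** For $\gamma\in(0,1)$, put $T=1/\gamma$. The $w_{ij}\in\{-1,1\}$ are independent, and each agrees with $\pi$ with probability $(1+\gamma)/2$.

**Theorem 3.** *(i) In either model, with probability at least $1-2e^{-n}$, one has $\kappa(\pi)\le CnT^2\log^3(2+T)$, and all rankings $\sigma$ satisfy*
$$\Delta(\sigma)\le\kappa(\sigma)\le12\,\Delta(\sigma)+CnT^2\log^3(2+T).$$

*(ii) Fix $\theta$ in model (U), or $\gamma$ in model (C). There are $c,c'>0$, depending only on that parameter, such that the following holds with probability tending to one as $n\to\infty$:*
$$cn\le\Delta(\pi)\le\kappa(\pi)\le c'n,$$
*and every entrywise bound, including $k_{\rm ang}$, is at least $cn^2$ at every ranking.*

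*(iii) In model (C) with $n^{-1/2}\le\gamma\le1/20$, one has $\Delta(\pi)\ge nT^2/401$ with probability at least $1-3^{-n}$.*

At a fixed noise level, the bound thus has the optimal order. In the range of (iii), it is optimal at $\pi$ up to a factor $O(\log^3T)$. The order in (iii) is the minimax rate of Mao et al. (2018); we include a short proof of the high-probability form that we need.

*Proof.* (i) In both models, Theorem 2 applies with $\mathcal E(\sigma)=d(\sigma,\pi)$, after changing $T$ by an absolute factor. The case $\sigma=\pi$ gives the first claim. For the second, use
$$d(\sigma,\pi)\le\Delta(\sigma)+\Delta(\pi)\le\Delta(\sigma)+\kappa(\pi).$$

(ii) Take $\pi$ to be the identity. In model (C), the margins are negative independently with a fixed positive probability.

In model (U), write $\xi=\sqrt m\,(g-\bar g\mathbf 1)/\|g-\bar g\mathbf 1\|$, where $g$ is standard Gaussian and $\bar g$ is the mean of its coordinates. With probability tending to one, $|\bar g|\le1$ and $\|g-\bar g\mathbf 1\|\le2\sqrt m$. On this event, $g_{ij}<-1-2/T$ implies $w_{ij}<0$.

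By the law of large numbers, in both models there is $c_0>0$ such that, with probability tending to one, the number $q$ of negative margins is at least $c_0n^2$ and at least $c_0n$ of the disjoint pairs $(2i-1,2i)$ have a negative margin.

A consensus cannot leave both members of such a pair at their original ranks, since exchanging them would improve it. By (3), $\Delta(\pi)\ge c_0n/2$. The upper bound on $\kappa(\pi)$ comes from (i).

Any ranking $\sigma$ has at least $q-d(\sigma,\pi)$ negative signed margins, and $\Delta(\sigma)\ge d(\sigma,\pi)-\Delta(\pi)$. By Proposition 1, an entrywise bound at $\sigma$ is at least both of these numbers. It is therefore at least their average $(q-\Delta(\pi))/2$, which is of order $n^2$.

(iii) Put $b=\lfloor\gamma^{-2}\rfloor\in[400,n]$ and $r=nb/400\ge nT^2/401$. Partition $[n]$ into intervals with sizes in $[b,2b)$. Let $G$ be the group of permutations preserving each interval. Then $|G|\ge(b/e)^n$, and at most $nb$ pairs lie within intervals.

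Let $P_\pi$ be the law of $w$ with center $\pi$, and let $A_\pi$ be the event $\Delta(\pi)\le r$. By symmetry, $p=P_\pi(A_\pi)$ does not depend on $\pi$. Let $Q$ be the law under which pairs within an interval receive fair signs and all other pairs are distributed as under $P_{\rm id}$, independently. For $\pi\in G$, Cauchy–Schwarz gives
$$p^2\le Q(A_\pi)\,\mathbb E_Q\Big(\frac{dP_\pi}{dQ}\Big)^2\le Q(A_\pi)(1+\gamma^2)^{nb}\le e^nQ(A_\pi).$$

A given $w$ belongs to $A_\pi$ only if $\pi$ is within distance $r$ of a fixed consensus of $w$. By counting inversion tables, the number of such $\pi$ is at most
$$\binom{n+\lfloor r\rfloor}{n}\le\big(e(1+r/n)\big)^n\le(eb/200)^n.$$
Summing over $G$ gives $p^2\le(e^3/200)^n\le9^{-n}$. ∎

**Remark 1.** The usual linear relaxation cannot take the place of $\mathcal F$. It imposes $0\le F_{ij}\le1$ and $0\le F_{ij}+F_{jk}-F_{ik}\le1$ for $i<j<k$. In model (C) with fixed $\gamma<1/3$ and $\sigma=\pi$, the point $F_{ij}=1/2-a_{ij}/6$ satisfies these constraints and has $|F|\ge m/3$. Moreover, $\langle a,F\rangle=\frac12\langle a,\mathbf 1\rangle-m/6$ is negative with probability tending to one. The resulting bound is then at least $m/3$. Adding the linear constraints to Definition 1 preserves all our results.

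### 6.3. Finding a ranking with a small bound

The relaxation also supplies a ranking to which the method can be applied.

**Proposition 4.** *For every rational $w$, one can find in polynomial time a ranking $\hat\sigma$ with*
$$\Delta(\hat\sigma)\le5\min_\sigma\kappa(\sigma)+1.$$

*Proof.* As in Proposition 2, compute a pseudo-ranking that maximizes $\tilde{\mathbb E}\langle w,\phi(\tau)\rangle$ to within $1/(2M)$. Let $\hat\sigma$ sort the alternatives by $r_i=\tilde{\mathbb E}\tau(i)$, a rounding in the spirit of Coppersmith et al. (2006).

Fix any $\sigma$, and let $F$ be the vector of this pseudo-ranking relative to $\sigma$. By (1), $\langle a,F\rangle\le1/(4M)$, so (2) gives $|F|\le\kappa(\sigma)+1/4$. By Lemma 1(b), $\sum_i|r_i-\sigma(i)|\le2|F|$. Sorting minimizes this sum over all rankings, so also $\sum_i|r_i-\hat\sigma(i)|\le2|F|$. By (3),
$$d(\hat\sigma,\sigma)\le4|F|\le4\kappa(\sigma)+1.$$
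Adding $\Delta(\sigma)\le\kappa(\sigma)$ proves the claim. ∎

In model (C) with fixed $\gamma$, Theorem 3(i) then gives $\kappa(\hat\sigma)=O(n)$ with high probability. Neither $\pi$ nor $\gamma$ is needed to compute this guarantee, and it remains valid if the model is wrong.

## 7. Conclusion and discussion

We have given a bound on the distance to the Kemeny consensuses that keeps the generality of the angle bound and is never larger. In models (U) and (C) with a fixed noise level, it replaces a guarantee of order $n^2$ by one of the optimal order $n$. The gain comes from Proposition 3, which describes how the embedded permutations spread around any one of them. Since $w$ is arbitrary, Theorem 1 also covers the two extensions to partial orders proposed by Jiao et al. (2016), whose costs are affine in $\phi(\tau)$.

The result has limits. The full bound requires a semidefinite program of order $n^2$, and only Step 1 of Method 1 has nearly the cost of the angle bound. We have not optimized the constant in Theorem 1(ii), which plays no role in computing $\kappa$, and we report no experiments. The optimality statements concern the two random models. Samples of full rankings have strongly correlated margins, and we do not claim that $\kappa$ has the optimal order on all such datasets. Finally, we do not know whether the factor $\log^3T$ is necessary for a polynomial-time bound that is valid on every input.
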